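# COMPOSITIONAL MODELS, ITERATIVE PROPORTIONAL FITTING AND EXPONENTIAL TIME

Claude

*Autonomous unpublished manuscript*

Malvestuto proposed to enrich compositional expressions with a *star*, whose value is the limit of the Iterative Proportional Fitting Procedure. We determine the power of a single star whose operands are given by star-free expressions and whose fitting problem has a solution. If the operands overlap in any fixed cyclic pattern, then approximating probabilities in the limit is EXP-complete, even when the operands are strictly positive decomposable models. After conditioning on an event, such stars approximate every family of distributions computable in exponential time. With two operands and a starting distribution, on the other hand, the limit is approximated within $2^{-b}$ by a star-free expression with auxiliary variables, of size polynomial in $b$ and in the size of the star. For a cyclic pattern, such an elimination is possible if and only if PSPACE = EXP.

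*Keywords:* compositional expression, iterative proportional fitting, marginal problem, matrix scaling, computational complexity

*Classification:* 62H17, 68Q15, 68Q17, 68T37, 90C08

## 1. INTRODUCTION

The composition operator [13] assembles a joint distribution from distributions on smaller sets of variables, and *compositional expressions* [17] apply it with arbitrary bracketing. Malvestuto [18] proved that sequential expressions generate exactly the Bayesian models. To go further, he proposed a new kind of expression, marked with a star, whose value is the limit of the Iterative Proportional Fitting Procedure (IPFP) [6]. Each step of the IPFP is a composition, so a star stands for infinitely many compositions.

In this paper we answer the following question: What can be represented with a star that cannot be represented, at a comparable size, with finitely many compositions?

We consider a single star. Its *operands* (the distributions to be fitted) and its optional *start* (the initial distribution) are given by star-free expressions. We always assume that the fitting problem has a solution. Our results are as follows.

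- For every fixed cyclic pattern of overlaps, deciding whether an event has probability at least 0.99 or at most 0.01 in the limit is EXP-complete, so no polynomial-time algorithm exists. This holds even for three strictly positive decomposable operands, in each of which inference is easy (Corollary 6.5).
- After conditioning on an event of at least inverse exponential probability, these stars approximate exactly the families of distributions computable in exponential time (Theorem 7.1). Star-free expressions correspond to polynomial space (Theorem 4.3).
- A star with two operands and any start can be *eliminated*. That is, its value is within $2^{-b}$ of a marginal of a star-free expression of polynomial size, although the IPFP may need about $2^b$ steps. For a cyclic pattern, or for three or more operands with a start, elimination is possible if and only if PSPACE = EXP (Theorem 7.2).
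- For explicit tables, with data and accuracy given in unary, matrix scaling and the fitting of $I\times J\times 2$ tables to their two-way marginals take polylogarithmic space. The fitting of $I\times J\times 3$ tables does not, unless PSPACE = EXP (Corollary 7.3).

Earlier work ties maximum-entropy problems with polynomially many constraints to counting [22], and gives polynomial-time algorithms for matrix scaling [16]. Emerson [7] proved that compatibility of two succinctly given conditional distributions is PSPACE-complete. Closest to our lower bound are the theorem of De Loera and Onn [5], which embeds any bounded rational linear program in an $I\times J\times 3$ table, and the EXP-hardness of exponentially large games [9]. We adapt the embedding of [5], but two further steps are needed. Strict positivity requires an encoding of computations that tolerates errors. For this we use the arithmetization of interactive proofs [11, 20], which serves a similar purpose for games in [8]. Decomposability requires breaking circuits into single steps, an idea used for decision diagrams in [24]. The passage from the triangle to all cyclic patterns follows the treatment of integer tables by Atserias and Kolaitis [1]. Our upper bound combines the linearization of separable convex programs [12] with parallel algorithms for matchings [10, 15].

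The paper is organized as follows. Section 2 collects the known results that we use, and Section 3 defines stars. Section 4 determines the power of star-free expressions. Sections 5 and 6 contain the upper and the lower bounds for stars. In Section 7 we compare the two formalisms, and in Section 8 we list some open questions.

## 2. PRELIMINARIES

### 2.1. Distributions and their composition

Every variable has finitely many values. As in [18], sets of variables are written as strings, and $f^{\downarrow Y}$ is the marginal of $f$ on $Y$. A distribution is *dominated* by another if its support is contained in the support of the other. The *composition* of $f(X)$ with $g(Y)$ is

$$f\triangleright g=\frac{f\times g}{g^{\downarrow X\cap Y}}\qquad (0/0=0).$$

It is defined when $f^{\downarrow X\cap Y}$ is dominated by $g^{\downarrow X\cap Y}$.

A *table* is a non-negative function of the configurations of a set of variables. Distances between tables are measured by $\|f-g\|_1=\sum|f-g|$. Given distributions $f_1(X_1),\dots,f_m(X_m)$, the *defect* of a table $q$ on a set $V\supseteq X_1\cup\dots\cup X_m$ is

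$$\sum_{i=1}^m\|q^{\downarrow X_i}-f_i\|_1 .$$

An *extension* is a table with defect zero.

### 2.2. Iterative proportional fitting

Given a distribution $g(V)$, the IPFP sets $g_0=g$ and $g_{t+1}=f_i\triangleright g_t$, where $i$ runs cyclically through $m,m-1,\dots,1$. We write $D(q\|g)=\sum q\ln(q/g)$.

**Theorem 2.1.** (Csiszár [4]) If some extension is dominated by $g$, then the IPFP converges to the unique extension $q^*$ that minimizes $D(\cdot\|g)$. Moreover, every extension $q$ dominated by $g$ satisfies

$$D(q\|g)=D(q\|q^*)+D(q^*\|g),\qquad \sum_tD(g_{t+1}\|g_t)\le D(q\|g).$$

By Pinsker's inequality, every such $q$ also satisfies

$$\|q-q^*\|_1^2\le 2\big(D(q\|g)-D(q^*\|g)\big).\tag{1}$$

### 2.3. Complexity

"Exponential" means bounded by $2^{p}$ for a polynomial $p$ in the length of the input. The integer inputs $b$ and $\ell$ are always written in unary. By PSPACE/poly we denote polynomial space with polynomially long advice that depends only on the input length.

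**Theorem 2.2.** (Fenner, Gurjar and Thierauf [10]) In a bipartite graph with integer weights written in unary, a perfect matching of minimum weight can be found by uniform circuits of quasi-polynomial size and polylogarithmic depth, and hence in polylogarithmic space.

**Theorem 2.3.** (Karp and Lipton [14]) If EXP $\subseteq$ PSPACE/poly, then EXP = PSPACE.

Consider a family $(P_w)$ of distributions indexed by some set of strings. Here $P_w$ is a distribution on $\{0,1\}^n$, where $n$ is polynomially bounded and computable from $w$ in polynomial time. Variables with more than two values are coded in binary. The family is *PSPACE-computable* (*EXP-computable*) if $P_w(\mathbf x)$ can be computed within $2^{-b}$ from $(w,b,\mathbf x)$ in polynomial space (exponential time).

**Remark 2.4.** Such a family has a *sampler* computable with the same resources. This is a function $\omega(w,b,\mathbf r)$ whose distribution is within $2^{-b}$ of $P_w$ when $\mathbf r$ is uniform on $\{0,1\}^\ell$, where $\ell=n+b+3$. To obtain it, approximate each probability from below, within $3\cdot2^{-\ell}$, by a non-negative multiple of $2^{-\ell}$. Then allot consecutive intervals of strings $\mathbf r$ accordingly, and allot the remaining strings arbitrarily.

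## 3. STARS

### 3.1. Descriptions

A compositional expression is built from sets of variables, its *terms*, by means of $\triangleright$ and parentheses. Its *frame* is the union of its terms. By a *description* we mean an expression together with a rational distribution for each term, listed in full, such that all the compositions are defined. Its *value* is the resulting distribution, and its *size* is its length in bits. The frame of a description of size $s$ has at most $2^s$ configurations.

A *latent class description* has the form

$$(\dots(AY_1\triangleright AY_2)\triangleright\dots)\triangleright AY_n,$$

where $Y_1,\dots,Y_n$ are pairwise disjoint sets of at most two variables, none of which contains $A$. This expression is both sequential and canonical in the sense of [18]. Its value belongs to a decomposable model, and the probability of any configuration of any subset of its frame can be computed in polynomial time.

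### 3.2. Stars and their patterns

A *star* consists of $m$ descriptions, called its *operands*, and possibly one more description, called its *start*. Its frame $V$ is the union of their frames, and its size is the sum of their sizes. Let $f_1,\dots,f_m$ be the values of the operands. Let $g(V)$ be the value of the start times the uniform distribution on the other variables. If there is no start, then $g$ is uniform.

The star is *valid* if some extension of $f_1,\dots,f_m$ is dominated by $g$. Its *value* is then the limit $q^*$ of the IPFP. A star with no start and with single terms as operands is the expression proposed in Section 8 of [18].

A *pattern* is a sequence $\mathcal H=(H_1,\dots,H_m)$ of finite sets of vertices. A star *has pattern* $\mathcal H$ if it has no start and we can assign pairwise disjoint, possibly empty *blocks* of variables to the vertices with the following property: the frame of the $i$th operand consists of the blocks of the vertices in $H_i$ and of *private* variables, which occur in no other operand.

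A pattern is *acyclic* if some ordering of its sets has the running intersection property, and *cyclic* otherwise. The *triangle* is the cyclic pattern $(\{1,2\},\{2,3\},\{1,3\})$.

**Remark 3.1.** The value of a valid star with no start is the extension of maximum entropy. The chain rule for entropy gives two classical consequences.

(i) The value is obtained by fitting the marginals of the operands on the blocks, and multiplying by the conditional distributions of the private variables.

(ii) If the pattern is acyclic, then the value is the sequential composition of the operands in an order with the running intersection property.

### 3.3. Elimination

A class of stars is *eliminable* if there is a polynomial $p$ with the following property. For every valid star of size $s$ in the class, with frame $V$, and for every $b$, there is a description of size at most $p(s+b)$ whose value has a marginal on $V$ within $2^{-b}$ of the value of the star.

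**Example 3.2.** Let the operands be the uniform distributions of two binary variables. If the start is proportional to $\left(\begin{smallmatrix}2&1\\1&1\end{smallmatrix}\right)$, then the value has the irrational entry $1-\sqrt2/2$. So elimination cannot be exact in general.

If the start is proportional to $\left(\begin{smallmatrix}1&1\\1&0\end{smallmatrix}\right)$, then each step after the first adds 2 to the reciprocal of the upper left entry. The error after $t$ steps is thus of order $1/t$ (cf. [3]). So truncating the IPFP does not eliminate the star.

## 4. STAR-FREE DESCRIPTIONS

We first show that descriptions correspond to polynomial space.

**Lemma 4.1.** The non-zero entries of the value of a description of size $s$ are at least $2^{-s}$. In space polynomial in $s+b$, any entry can be tested for zero and computed within $2^{-b}$. All entries can be computed exactly in exponential time.

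*Proof.* The first claim follows from $f\triangleright g\ge f\times g$.

For the second claim, evaluate the expression recursively, recomputing entries when they are needed and rounding each entry to $p$ significant bits. There is no subtraction, so zeros are exact. If the logarithms of the entries of $f$ and $g$ have errors at most $e'$ and $e''$, then those of $f\triangleright g$ have errors at most $e'+2e''+2^{2-p}$. The final error is at most $3^s2^{2-p}$, so $p=O(s+b)$ suffices.

Finally, if $f$ and $g$ have common denominators $d'$ and $d''$, then $f\triangleright g$ has one of at most $d'(d'')^{2^s}$. Hence all exact entries have length $2^{O(s^2)}$. □

For the converse we use two operations on a description $\theta$ with value $g$.

(*appending*) We can add a new variable $A$ with any rational conditional distribution given a small set $Y$ of old variables. To do so, form $\theta\triangleright YA$ and interpret $YA$ by that conditional distribution times the uniform distribution on $Y$.

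(*conditioning on $E=1$ within $U$*) Let $\eta$ describe the uniform distribution on a set $U$ of binary variables times the point mass at $E=1$. Assume that $g(\mathbf u,E=1)>0$ for all $\mathbf u$. Under $\eta\triangleright\theta$ the set $U$ is uniform and, given $\mathbf u$, the other variables have the distribution $g(\cdot\mid\mathbf u,E=1)$.

Neither operation duplicates $\theta$.

**Lemma 4.2.** Given $b$ and a prenex quantified Boolean formula $\varphi$ with free variables $U$, one can construct in polynomial time a description with a binary variable $A$ such that $U$ is uniform and $\Pr(A\ne\varphi(\mathbf u)\mid\mathbf u)\le2^{-b}$ for every $\mathbf u$.

*Proof.* Let $o(\mathbf u)$ be the odds of $A=1$ given $\mathbf u$. These odds will always be positive and finite. By the *error* we mean the maximum over $\mathbf u$ of the odds of $A\neq\varphi(\mathbf u)$.

We first show how to halve an error of at most $1/4$. Append an independent fair bit $B$. Append a bit $E$ that equals 1 with probability $1/4$ if $A=B$, and with probability 1 otherwise. Condition on $E=1$ within $UB$. Now the event $A=B$ has probability $o/(o+4)$ given $(\mathbf u,B=1)$, and probability $1/(1+4o)$ given $(\mathbf u,B=0)$. Append the indicator of this event and condition on it within $U$. The odds of $B=1$ become

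$$\frac{o\,(1+4o)}{o+4}.$$

This map commutes with $o\mapsto1/o$, and its value is at most $o/2$ for $o\le1/4$. So taking $B$ as the new $A$ halves the error.

For a formula without quantifiers, start with uniform variables and append its gates. Let $A$ be the output, flipped with probability $1/33$. The error is $1/32$.

Suppose now that the error is at most $1/32$, and that one variable of $U$ is to be quantified existentially. Let $U'$ be the set of the other variables of $U$. Given $\mathbf u'$, the odds of $A=1$ are at most $1/32$ if the quantified formula is false, and at least $1/2$ if it is true. Multiply these odds by 8, by appending a suitable bit that depends on $A$ and conditioning on it within $U'$. The error is now at most $1/4$, and three halvings restore $1/32$. Universal quantifiers are treated symmetrically. After the last quantifier we perform $b$ more halvings. □

**Theorem 4.3.** A family $(P_w)$ is PSPACE-computable if and only if, given $w$ and $b$, one can construct in polynomial time a description with a specified marginal within $2^{-b}$ of $P_w$.

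*Proof.* (*If*) By Lemma 4.1.

(*Only if*) Each bit of the sampler $\omega(w,b+1,\mathbf r)$ is expressed by a quantified Boolean formula with free variables $\mathbf r$, constructible in polynomial time [23]. Apply Lemma 4.2 to these $n$ formulas with accuracy $2^{-b-n-2}$, so that the descriptions share only the variables of $\mathbf r$. Compose them sequentially. Each bit keeps its conditional distribution given $\mathbf r$, so all bits are correct with probability at least $1-2^{-b-2}$. □

Variables that were coded in binary can be recovered by appending them to their codes.

## 5. EVALUATION OF STARS

### 5.1. Linearization

Consider a fitting problem as in Theorem 2.1. Let $\Omega$ be the support of $g$, and let $N$ be an integer with $|\Omega|\le N$ and $g\ge1/N$ on $\Omega$. For $\mathbf v\in\Omega$, put $\psi_{\mathbf v}(t)=t\ln(t/g(\mathbf v))$. Since $\int_0^1(1+\ln t)^2dt=1$, the Cauchy–Schwarz inequality gives, for $t,t'\in[0,1]$,

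$$|\psi_{\mathbf v}(t)-\psi_{\mathbf v}(t')|\le(1+\ln N)\sqrt{|t-t'|}\le N\sqrt{|t-t'|}.\tag{2}$$

Fix a positive integer $M$. For $1\le k\le M$, let $c_{\mathbf v,k}$ be an integer within 1 of

$$M^2\big(\psi_{\mathbf v}(k/M)-\psi_{\mathbf v}((k-1)/M)\big).$$

With a vector $\xi$ of numbers $\xi_{\mathbf v,k}\in[0,1]$ we associate the table $q_\xi(\mathbf v)=M^{-1}\sum_k\xi_{\mathbf v,k}$ and the *cost* $M^{-2}\sum c_{\mathbf v,k}\xi_{\mathbf v,k}$.

**Lemma 5.1.** Let $\mathcal Q$ be a polytope of distributions on $\Omega$ that contains $q^*$. If $\xi$ has minimum cost subject to $q_\xi\in\mathcal Q$, then

$$D(q_\xi\|g)\le D(q^*\|g)+3N^2/\sqrt M.$$

*Proof.* Rounding the coefficients changes every cost by at most $N/M$. By convexity, the unrounded coefficients increase with $k$. So, without rounding, the least cost of a vector with a given table $q$ is $\sum_{\mathbf v}\bar\psi_{\mathbf v}(q(\mathbf v))$, where $\bar\psi_{\mathbf v}$ interpolates $\psi_{\mathbf v}$ linearly between the multiples of $1/M$. By convexity and (2), this sum lies between $D(q\|g)$ and $D(q\|g)+N^2/\sqrt M$. Comparing $\xi$ with the best vector whose table is $q^*$ gives the claim. □

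### 5.2. Two partitions

Fitting two marginals amounts to prescribing the probabilities of the classes of two partitions of $\Omega$. We call these classes *rows* and *columns*.

**Lemma 5.2.** Suppose that some distribution on $\Omega$ has the prescribed row and column probabilities. Then $q^*$ can be computed within $\varepsilon$ in space polylogarithmic in $N/\varepsilon$. The numerical data are needed only to $O(\log(N/\varepsilon))$ binary places.

*Proof.* Let $M=\lceil8N^2/\varepsilon\rceil^4$. For each row or column with prescribed probability $f$, compute an integer *capacity* in $[Mf,Mf+2]$. Let $\mathcal Q$ consist of the distributions $q$ on $\Omega$ such that $Mq$ exceeds no capacity. Then $q^*\in\mathcal Q$.

*Step 1: solving the linear program.* The program of Lemma 5.1 is a minimum-cost flow problem with integer capacities, so it has an integer optimum [19]. Thus we must choose $M$ pairs $e=(\mathbf v,k)$ of least total cost, within the capacities. We reduce this to matching, in the manner of [15].

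Let $L_1$ and $L_2$ be the total capacities of the rows and of the columns. Take as many copies of each row and column as its capacity, and two nodes $e'$ and $e''$ for each pair $e=(\mathbf v,k)$. Draw the following edges:

- from $e'$ to all copies of the row of $\mathbf v$, with weight $c_e$;
- from $e''$ to $e'$ and to all copies of the column of $\mathbf v$;
- from each of $L_1-M$ new nodes to all copies of all rows;
- from each of $L_2-M$ new nodes to all copies of all columns.

Edges of the last three kinds have weight zero. The graph is bipartite. In a perfect matching, the pairs $e$ for which $e'$ is not matched to $e''$ form an admissible choice of $M$ pairs, and every admissible choice arises in this way. Adding one constant to all $c_e$ makes the weights non-negative without changing the optimal choices. The size of the graph and its weights are polynomial in $N/\varepsilon$. So Theorem 2.2 yields an optimal $\xi$ in the required space.

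*Step 2: bounding the error.* The table $q_\xi$ has total mass 1 and exceeds each prescribed probability by at most $2/M$. Hence its defect is at most $8N/M$.

View $q^*-q_\xi$ as a signed flow in the bipartite multigraph whose nodes are the rows and columns and whose edges are the elements of $\Omega$. Decompose it into cycles and paths that agree with it in sign, with the paths running from nodes of excess to nodes of deficit. The paths have total value at most $4N/M$. Adding only the paths to $q_\xi$ gives a table $q'$ that lies entrywise between $q_\xi$ and $q^*$ and has defect zero. Moreover, $|q'-q_\xi|\le4N/M$ entrywise.

By (2) and Lemma 5.1, we have $D(q'\|g)\le D(q^*\|g)+5N^3/\sqrt M$. Therefore (1) gives

$$\|q_\xi-q^*\|_1\le4N^2/M+\sqrt{10}\,N^{3/2}M^{-1/4}\le8N^2M^{-1/4}\le\varepsilon.\qquad\square$$

**Theorem 5.3.** (i) The values of valid stars form an EXP-computable family.

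(ii) The values of valid stars with two operands form a PSPACE-computable family. So do the values of valid stars with the triangle pattern in which one block is a single binary variable.

*Proof.* By Lemma 4.1, we can take $N=4^s$ for a star of size $s$.

Proof of (i). Compute the operands and the start exactly, and let $\mathcal Q$ be the set of extensions dominated by $g$. By Lemma 5.1 and (1), an exponential $M$ gives accuracy $2^{-b}$. The linear program has exponential size, and so it can be solved in exponential time [19].

Proof of (ii). For two operands, run the algorithm of Lemma 5.2 with $\varepsilon=2^{-b}$, and compute its data on demand by Lemma 4.1.

For the triangle, we may ignore the private variables by Remark 3.1. Let the blocks be $X$, $Y$ and the binary variable $C$. Take the configurations of $XY$ as rows. Take the events $\{X=\mathbf x,C=0\}$ and $\{Y=\mathbf y,C=1\}$ as columns. Since the star is valid, the remaining marginal constraints follow from these by subtraction. So Lemma 5.2 applies again. □

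## 6. STARS WITH A CYCLIC PATTERN

Throughout this section, $L(w,\mathbf r)$ is a fixed 0/1-valued function computable in exponential time, and $\mathbf r$ ranges over $\{0,1\}^\ell$ with $\ell\ge0$. For a binary string $u$ of length at least $\ell$, we write $L[u]=L(w,u_1\dots u_\ell)$.

We encode the computation of $L$ in linear equations, make these equations local, and then turn them into marginals. A *$\nu$-solution* of a system of equations is an assignment of values in $[0,1]$ that satisfies each equation within $\nu$. The integers $K_1,K_2,K_3$ below are written in binary, so they are at most exponential.

### 6.1. A stable system of equations

If a computation is encoded gate by gate, errors can double at each of its exponentially many steps. The following encoding, which uses the techniques of [11, 20], avoids this.

**Lemma 6.1.** Given $w$ and $\ell$, one can construct in polynomial time an integer $K_1$ and circuits $J_1,\dots,J_4:\{0,1\}^n\to\{0,1\}^n$, with $n\ge\ell$, such that the system

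$$x_{0\dots0}=1,\qquad x_{J_1(u)}+x_{J_2(u)}=x_{J_3(u)}\quad(u\in\{0,1\}^n)\tag{3}$$

has a 0/1 solution, and every $\nu$-solution satisfies $|x_{J_4(u)}-L[u]|\le K_1\nu$ for all $u$.

*Proof.* Fix $\mathbf r$. View a one-tape machine for $L$ as a cellular automaton with alphabet $\Gamma$ and rule $\phi:\Gamma^3\to\Gamma$, acting on a cyclic tape with cells $\{0,1\}^k$. We choose $k$ polynomial in the input length, so that after $2^k$ steps the cell $\mathbf 0$ contains the answer, *yes* or *no*. Put

$$d=3|\Gamma|k^2,\qquad T=(k+1)2^k.$$

Construct the smallest field $\mathbb F$ of characteristic 2 with $|\mathbb F|\ge2dT$, which takes polynomial time [21]. Embed $\Gamma$ in $\mathbb F$ with the blank as 0, and extend $\phi$ to a polynomial of degree less than $|\Gamma|$ in each argument.

*Step 1: polynomials.* Let $G_j:\mathbb F^k\to\mathbb F$ be the multilinear extension of the tape at time $j$. The polynomial $G_0$ can be evaluated in polynomial time, since only polynomially many cells are not blank. The two neighbours of a cell $y$ are given by

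$$y_i^+=y_i+\prod_{h<i}y_h,\qquad y_i^-=y_i+\prod_{h<i}(1+y_h).$$

The polynomial $\phi(G_j(y^-),G_j(y),G_j(y^+))$ has degree at most $d$ and agrees with $G_{j+1}$ on $\{0,1\}^k$. It is turned into $G_{j+1}$ by the $k$ operations

$$F\mapsto(1-y_i)F|_{y_i=0}+y_iF|_{y_i=1}\qquad(i=1,\dots,k),$$

which keep the degree in each variable at most $d$. List all these polynomials in order as $F_0=G_0,F_1,\dots,F_T=G_{2^k}$.

For every $t\ge1$ and $y\in\mathbb F^k$ there are a curve $\gamma_{t,y}:\mathbb F\to\mathbb F^k$ and a map $\rho_{t,y}$ from univariate polynomials to $\mathbb F$, both computable in polynomial time, such that

$$\deg(F_{t-1}\circ\gamma_{t,y})\le d,\qquad F_t(y)=\rho_{t,y}(F_{t-1}\circ\gamma_{t,y}).$$

For an application of $\phi$, take a curve of degree at most 2 through $y^-$, $y$ and $y^+$. For the operation in direction $i$, take the line through $y$ in that direction.

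*Step 2: equations.* Introduce real unknowns $z(t,y,v)$ for $v\in\mathbb F$ and $0\le t\le T$. For $t\geq1$ and every univariate polynomial $a$ over $\mathbb F$ of degree at most $d$, introduce real unknowns $x(t,y,a)$ and $x'(t,y,a)$. For all values of the indices and all $c\in\mathbb F$, impose

$$z(0,y,F_0(y))=1,\qquad z(T,\mathbf 0,\mathit{yes})+z(T,\mathbf 0,\mathit{no})=1,\tag{4}$$

$$\sum_ax(t,y,a)=1,\qquad\sum_{a:\,a(c)=v}x(t,y,a)=z(t-1,\gamma_{t,y}(c),v),\tag{5}$$

$$x(t,y,a)+x'(t,y,a)=z(t,y,\rho_{t,y}(a)).\tag{6}$$

To obtain a 0/1 solution, let $z(t,y,v)$ be the indicator of $v=F_t(y)$, let $x(t,y,a)$ be the indicator of $a=F_{t-1}\circ\gamma_{t,y}$, and define $x'$ by (6).

Consider a $\nu$-solution, and put $e_t=\max_y\big(1-z(t,y,F_t(y))\big)$. Then $e_0\le\nu$. Fix $t\ge1$ and $y$, and let $a^*=F_{t-1}\circ\gamma_{t,y}$. By (5), for every $c$,

$$\sum_{a:\,a(c)\ne a^*(c)}x(t,y,a)\le e_{t-1}+2\nu.$$

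A polynomial $a\ne a^*$ agrees with $a^*$ at no more than $d$ points. Averaging over $c$ therefore gives

$$\Big(1-\frac d{|\mathbb F|}\Big)\sum_{a\ne a^*}x(t,y,a)\le e_{t-1}+2\nu.$$

Using the first equation of (5), and (6) with $a=a^*$, we obtain

$$e_t\le\frac{e_{t-1}+4\nu}{1-d/|\mathbb F|}.$$

Since $(1-d/|\mathbb F|)^T\ge1/2$, it follows that $e_T\le10T\nu$. By (4), the unknown $z(T,\mathbf 0,\mathit{yes})$ is within $11T\nu$ of $L(w,\mathbf r)$.

*Step 3: normal form.* Take a copy of this system for every $\mathbf r$. Add unknowns *one* and *zero*, with the equations $\mathit{one}=1$ and $\mathit{zero}+\mathit{zero}=\mathit{zero}$. Use them for constants and missing summands. Write each sum in (5) as a sum over all $a$ in lexicographic order, with *zero* in place of the excluded summands, and introduce its partial sums as new unknowns. In the solution above, these partial sums are 0 or 1.

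Name the unknowns and the equations by strings of a common polynomial length, with $0\dots0$ naming *one*. Unused names of equations repeat the equation for *zero*. The result has the form (3), and the names occurring in an equation are computable in polynomial time. A $\nu$-solution of it gives a $2|\mathbb F|^{d+1}\nu$-solution of (4)–(6). Finally, let $J_4(u)$ name the unknown $z(T,\mathbf 0,\mathit{yes})$ of the copy $u_1\dots u_\ell$, and put $K_1=22T|\mathbb F|^{d+1}$. □

### 6.2. Local systems

A *local system* has unknowns $y_\lambda(u)$, where $u\in\{0,1\}^n$ and $\lambda$ ranges over a list of *layers*. The *literal* $(\lambda,\beta,u)$ is $y_\lambda(u)$ if $\beta=0$, and $1-y_\lambda(u)$ if $\beta=1$.

The equations are given by a list of *rules*. A rule consists of a subcube $Q$, obtained by fixing some bits, and of one, two or three *slots*. A slot $i$ has a layer $\lambda_i$, a sign $\beta_i\in\{0,1\}$ and a shift $v_i\in\{0,1\}^n$. The rule requires that, for every $u\in Q$, the literals $(\lambda_i,\beta_i,u\oplus v_i)$ of its slots sum to 1. Note that the equations $y=1$, $y=y'$ and $y+y'=y''$ each say that certain literals sum to 1.

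**Lemma 6.2.** Given $w$, $\ell$ and $b$, one can construct in polynomial time an integer $K_2$ and a local system with a 0/1 solution, such that in every $\nu$-solution the mean of $|y_\lambda(u)-L[u]|$ over all unknowns is at most $2^{-b}+K_2\nu$.

*Proof.* Lengthen the strings of Lemma 6.1 by scratch bits, which are zero in the names of the original unknowns. Each $J_k$ can then be computed in place by a sequence of instructions $\iota_{k,1},\dots,\iota_{k,\tau}$ of polynomial length. Each instruction overwrites one bit by a function of at most two bits. The scratch bits are written before they are read, and they are erased at the end.

Take a layer $x$ and layers $(k,t)$ for $1\le k\le4$ and $1\le t\le\tau$. Write $y_{k,\tau+1}$ for $y_x$, and impose

$$y_{k,t}(u)=y_{k,t+1}(\iota_{k,t}(u)),\qquad y_{1,1}(u)+y_{2,1}(u)=y_{3,1}(u),\qquad y_x(0\dots0)=1.$$

For each instruction, the cube splits into at most eight subcubes on which the instruction is a shift. So these equations are given by polynomially many rules. A 0/1 solution of (3) extends to them by copying values along the instructions.

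In a $\nu$-solution, $y_{k,1}(u)$ is within $\tau\nu$ of $y_x(J_k(u))$. Hence the layer $x$ gives a $(3\tau+1)\nu$-solution of (3), and

$$|y_{4,1}(u)-L[u]|\le\big((3\tau+1)K_1+\tau\big)\nu.$$

Now add $b$ padding bits to $u$, and impose the preceding rules only where the padding is zero. For each padding position $h$, add two kinds of rules:

- flipping $u_h$ does not change $y_{4,1}(u)$;
- $y_\lambda(u)=y_{4,1}(u)$ for every layer $\lambda$, whenever $u_h=1$.

The 0/1 solution extends by giving the value $L[u]$ to all new unknowns. In a $\nu$-solution, every unknown with non-zero padding is within $K_2\nu$ of $L[u]$, where $K_2=(3\tau+1)K_1+\tau+b+1$. The other unknowns form a fra\-ction $2^{-b}$ of the total. □

### 6.3. From equations to marginals

We use two blocks $X=A_0A_1\dots A_n$ and $Y=B_0B_1\dots B_n$, and a variable $C$ with values in $\mathbb Z_3$. The variables $A_0$ and $B_0$ have polynomially many values, and the other variables of $X$ and $Y$ are binary.

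A *simple mixture* is an explicit convex combination of polynomially many distributions, under each of which the pairs $A_hB_h$ ($h\ge1$) and the remaining variables are mutually independent. Marginals of simple mixtures are simple mixtures. Adding a variable that names the component turns a simple mixture into a latent class description.

**Lemma 6.3.** There is a distribution $q^\circ(XYC)$ with the following properties. Its marginals on $XY$, $YC$ and $XC$ are simple mixtures. They can be constructed from $w,\ell,b$ in polynomial time, along with an integer $K_3$ and a 0/1 function $\chi(A_0,B_0,C)$. Every table with defect $\nu$ from these marginals gives mass at most $2^{-b}+K_3\nu$ to the event $\chi\ne L[A_1\dots A_n]$.

*Proof.* We adapt the embedding of [5]. Take the system of Lemma 6.2 and a 0/1 solution $y^\circ$. Let $N$ be the number of unknowns, and number the slots of all the rules by $\mathbb Z_M$.

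An *occurrence* is a tuple $a=(\lambda,i,\beta,u)$, where $i\in\mathbb Z_M$ and $(\lambda,\beta,u)$ is any literal. It is *true* or *false* according to the value of this literal under $y^\circ$. Exactly half of the $2NM$ occurrences are true. Define

$$\pi_0(a)=(\lambda,i,u),\qquad\pi_1(a)=(\lambda,i+\beta,u).$$

Let $p$ be the rule that contains slot $i$, and let $Q_p$ be its subcube. Put $\pi_2(a)=(p,u\oplus v_i)$ if $\lambda=\lambda_i$, $\beta=\beta_i$ and $u\oplus v_i\in Q_p$. Otherwise, put $\pi_2(a)=(\bot,0\dots0)$.

Each fibre of $\pi_0$ or $\pi_1$ carries two complementary literals. The fibre of $\pi_2$ over $(p,u)$ carries the literals of the equation that rule $p$ imposes at $u$. So every fibre except the one marked $\bot$ contains exactly one true occurrence.

For $\sigma\in\mathbb Z_3$ and $\beta'\in\{0,1\}$, the *cell* $\langle a,\sigma,\beta'\rangle$ is the configuration

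$$X=a,\qquad Y=(\sigma,\pi_\sigma(a)),\qquad C=\sigma+\beta'.$$

The final $n$ bits of $X$ and of $Y$ are held by $A_1\dots A_n$ and $B_1\dots B_n$, and the other components by $A_0$ and $B_0$. Put $\chi=1$ if $C=\sigma+\beta$, and $\chi=0$ otherwise.

To draw from $q^\circ$, choose $a$ and $\sigma$ uniformly, and take $\beta'=0$ if $a$ is true and $\beta'=1$ if $a$ is false. So $q^\circ$ is uniform on $R=6NM$ cells.

*The marginals.* None of them depends on $y^\circ$.

- The marginal on $XC$ is uniform.
- The marginal on $XY$ is uniform on the configurations $(a,(\sigma,\pi_\sigma(a)))$. For fixed $A_0$ and $\sigma$, the cube splits into at most $n+1$ subcubes, on each of which $B_0$ is constant and $B_1\dots B_n$ is either constant or a shift of $u$.
- The marginal on $YC$ counts the true and the false occurrences of each fibre, divided by $R$. The counts are 1 and 1 for $\sigma=0,1$. They are 1 and $k_p-1$ on the subcube of a rule with $k_p$ slots. The counts for $\bot$ follow by subtraction from $NM$.

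Thus all three are simple mixtures constructible in polynomial time.

*The estimate.* Let $q$ have defect $\nu$. A configuration that is not a cell projects onto a zero of the prescribed marginal on $XY$ or on $YC$. Such configurations therefore have total mass at most $\nu$, and deleting them leaves defect at most $4\nu$.

Let $t_\sigma(a)$ and $\bar t_\sigma(a)$ be $R$ times the masses of $\langle a,\sigma,0\rangle$ and $\langle a,\sigma,1\rangle$, and put $\mu=4R\nu$. By the marginals on $XY$, $XC$ and $YC$ respectively, the quantities

$$t_\sigma(a)+\bar t_\sigma(a),\qquad t_{\sigma+1}(a)+\bar t_\sigma(a),\qquad\sum_{a\in\Phi}t_\sigma(a)\tag{7}$$

are within $\mu$ of 1. Here $\Phi$ is any fibre of $\pi_\sigma$ other than the one marked $\bot$.

By the first two quantities, the numbers $t_0(a),t_1(a),t_2(a)$ differ by at most $2\mu$. By the third, applied with $\sigma=0,1$, the sums

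$$t_2(\lambda,i,0,u)+t_2(\lambda,i,1,u),\qquad t_2(\lambda,i,1,u)+t_2(\lambda,i+1,0,u)$$

are within $5\mu$ of 1. Put $y_\lambda(u)=\min\{1,t_2(\lambda,0,0,u)\}$. By induction on $i$, each $t_2(a)$ is within $10M\mu$ of the value of the literal of $a$ under $y$. By (7) with $\sigma=2$, the assignment $y$ is a $31M\mu$-solution of the local system.

Moreover, $R$ times the mass of a cell is within $13M\mu$ of $y_\lambda(u)$ if $\chi=1$, and of $1-y_\lambda(u)$ if $\chi=0$. Each unknown has $6M$ cells on which $\chi\ne L[u]$. By Lemma 6.2, the event $\chi\ne L[u]$ has mass at most

$$\nu+2^{-b}+31M\mu K_2+13M\mu\le2^{-b}+200MRK_2\,\nu.\qquad\square$$

### 6.4. The lower bound

**Theorem 6.4.** Let $\mathcal H$ be a fixed cyclic pattern. Given $w$, $\ell$ and $b$, one can construct in polynomial time a valid star with pattern $\mathcal H$, a set $S$ of $\ell$ binary variables, a 0/1 function $\chi$ of boundedly many variables, and a polynomially bounded integer $p$, with the following properties.

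(i) The operands are latent class descriptions with strictly positive tables, and they have a strictly positive extension.

(ii) The set $S$ is uniform under every extension.

(iii) Under every distribution with defect at most $2^{-p}$, and in particular under the value of the star, $\Pr(\chi\ne L(w,S))\le2^{-b}$.

If $\mathcal H$ is the triangle, then one block is a single ternary variable.

*Proof.* The *graph* of $\mathcal H$ joins two vertices if they lie in a common set. Since $\mathcal H$ is cyclic, this graph has a chordless cycle of length at least 4, or a clique contained in no set of $\mathcal H$ [2]. Let $W$ be the vertex set of such a cycle, or a minimal such clique, and let $k=|W|\ge3$. The maximal sets among the $H_i\cap W$ are then either the edges of a cycle on $W$, or all the subsets of $W$ with $k-1$ elements.

Give the vertices of $W$ the blocks $X,Y,C,C_1,\dots,C_{k-3}$, in cyclic order in the first case. Give the other vertices empty blocks. Let $S=A_1\dots A_\ell$. We apply Lemma 6.3 with $b+1$ in place of $b$, and define a distribution $q^1$ on the blocks. Below, $q$ is a distribution with defect $\nu$ from the marginals of $q^1$ on the sets of $\mathcal H$, and $\mathcal E$ is the event $\chi\ne L(w,S)$.

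*Case 1: a cycle, possibly with $k=3$.* Under $q^1$, let $XYC$ have the distribution $q^\circ$, and let every $C_j$ equal $C$. Under $q$, these equalities fail with probability at most $\nu$. So $q^{\downarrow XYC}$ has defect at most $3\nu$ in the sense of Lemma 6.3, and $q(\mathcal E)\le2^{-b-1}+3K_3\nu$.

*Case 2: all subsets with $k-1$ elements, where $k\ge4$.* Let $\bar q$ be obtained from $q^\circ$ by flipping $\beta'$. Under $q^1$, let the $C_j$ be independent fair bits. Let $XYC$ have the distribution $q^\circ$ if their sum is even, and $\bar q$ if it is odd.

The marginals of $\bar q$ on $XY$ and $XC$ are those of $q^\circ$, and its marginal on $YC$ is obtained by flipping $\beta'$. The average of $q^\circ$ and $\bar q$ is uniform on all cells, and is a simple mixture by the same splitting into subcubes as before. So every marginal of $q^1$ that omits a block is a simple mixture constructible in polynomial time.

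Put $n_0=2^{k-3}$. For a configuration $\mathbf c$ of the $C_j$, let $q_{\mathbf c}=n_0\,q(\cdot,\mathbf c)$. If $\mathbf c$ is even, then $q_{\mathbf c}$ has defect at most $n_0\nu$ in the sense of Lemma 6.3, so

$$q_{\mathbf c}(\mathcal E)\le2^{-b-1}+n_0K_3\nu.$$

If $\mathbf c$ is odd, let $\mathbf c'$ be obtained from it by flipping $C_1$. The marginal omitting $C_1$ shows that $q_{\mathbf c}+q_{\mathbf c'}$ is within $n_0\nu$ of $q^\circ+\bar q$. The latter table gives mass exactly 1 to the complement $\mathcal E^c$. Also, $q_{\mathbf c'}$ has total mass at least $1-n_0\nu$. Hence

$$q_{\mathbf c}(\mathcal E^c)\le q_{\mathbf c'}(\mathcal E)+2n_0\nu.$$

We replace $\chi$ by $\chi\oplus C_1\oplus\dots\oplus C_{k-3}$.

In both cases we now have

$$q(\chi\ne L(w,S))\le2^{-b-1}+K\nu\tag{8}$$

for a known, at most exponential $K$.

It remains to make the tables positive. Let $p$ be the least integer with $2^p\ge2^{b+2}K$. Obtain $q^2$ from $q^1$ by resampling each variable uniformly and independently with probability $\kappa>0$. A number $\kappa$ with polynomially many bits ensures that $m\|q^2-q^1\|_1\le2^{-p}$, where $m$ is the number of sets in $\mathcal H$.

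Resampling commutes with marginalization and acts separately on each component of a mixture. So the marginals of $q^2$ on the sets of $\mathcal H$ are simple mixtures with strictly positive components. Discard the components of weight zero, and give each mixture a private variable that names its component. These are the operands.

Multiplying $q^2$ by the conditional distributions of the private variables gives a strictly positive extension, which proves (i). The set $S$ is uniform under $q^2$ and lies in one operand, which proves (ii). A distribution with defect at most $2^{-p}$ from the operands has defect at most $2^{1-p}$ from the marginals of $q^1$. So (8) proves (iii). □

**Corollary 6.5.** Fix a cyclic pattern. Suppose that we are given a valid star with this pattern, whose operands are strictly positive latent class descriptions. Suppose that we are also given an event on boundedly many variables, whose probability under the value of the star is at least 0.99 or at most 0.01. Deciding which case holds is EXP-complete. In particular, it cannot be done in polynomial time.

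*Proof.* By Theorem 5.3, Theorem 6.4 with $\ell=0$ and $b=7$, and the time hierarchy theorem. □

**Remark 6.6.** Part (iii) of Theorem 6.4 concerns all approximate extensions. So the lower bound applies to every method of merging the operands that respects them within $2^{-p}$. It also applies to finite runs of the IPFP. Indeed, by Theorem 2.1 and Pinsker's inequality, one of the first $T$ cycles ends with defect at most $m\sqrt{2ms/T}$, where $s$ is the size of the star. Hence the IPFP reaches such a distribution within exponentially many cycles.

## 7. STARS VS. STAR-FREE DESCRIPTIONS

### 7.1. Representation power

**Theorem 7.1.** Fix a cyclic pattern. A family $(P_w)$ is EXP-computable if and only if, given $w$ and $b$, one can construct in polynomial time a valid star with this pattern, a set $U$ of variables, and an event on boundedly many variables, such that under the value of the star

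- the event has at least inverse exponential probability, and
- the conditional distribution of $U$ given the event is within $2^{-b}$ of $P_w$.

The operands can be chosen to be strictly positive latent class descriptions.

*Proof.* (*If*) By part (i) of Theorem 5.3.

(*Only if*) Let $\omega$ be a sampler for the family. Let $L((w,b),\mathbf x\mathbf r)=1$ if and only if $\omega(w,b+1,\mathbf r)=\mathbf x$, where $\mathbf x\in\{0,1\}^n$. For uniform $\mathbf x\mathbf r$, the event $L=1$ has probability $2^{-n}$. Given this event, the distribution of $\mathbf x$ is within $2^{-b-1}$ of $P_w$.

Apply Theorem 6.4 with accuracy $2^{-n-b-3}$, and let $U$ consist of the first $n$ variables of $S$. The events $\chi=1$ and $L=1$ differ by a set of probability at most $2^{-n-b-3}$. So $\Pr(\chi=1)\ge2^{-n-1}$, and the two conditional distributions of $U$ are within $2^{-b-2}$ of each other. □

### 7.2. The dichotomy

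**Theorem 7.2.** (i) The following classes are eliminable, and the descriptions can be constructed in polynomial time:

(a) stars with an acyclic pattern;

(b) stars with two operands and any start;

(c) stars with the triangle pattern in which one block is a single binary variable.

(ii) Each of the following classes is eliminable if and only if PSPACE = EXP:

(d) stars with any fixed cyclic pattern;

(e) stars with a start and a fixed number $m\ge3$ of operands with pairwise disjoint frames;

(f) stars with the triangle pattern in which one block is a single ternary variable.

*Proof of (i).* Class (a) is covered by Remark 3.1. For (b) and (c), combine part (ii) of Theorem 5.3 with Theorem 4.3, taking the star itself as the index $w$.

*Proof of (ii).* (*If*) The values of valid stars are EXP-computable by Theorem 5.3. If PSPACE = EXP, then they are PSPACE-computable, and Theorem 4.3 applies.

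(*Only if*) Let $L(\mathbf r)$ be the characteristic function of a language in EXP. For each $\ell$, apply Theorem 6.4 with empty $w$ and $b=\ell+4$. This gives stars in the classes (d) and (f).

For (e), take the star with the triangle pattern, and give each operand its own copies of the shared variables. Let the start be uniform subject to the two copies of each variable being equal. The extensions dominated by the start then correspond to the extensions of the original operands. If $m>3$, add operands on new variables.

Suppose that the class is eliminable. Then the value of the star is within $2^{-\ell-4}$ of a marginal of a description of size polynomial in $\ell$. Under this description, for every $\mathbf r\in\{0,1\}^\ell$,

$$\Pr(S=\mathbf r,\ \chi=L(\mathbf r))\ge\tfrac78\,2^{-\ell},\qquad\Pr(S=\mathbf r,\ \chi\ne L(\mathbf r))\le\tfrac18\,2^{-\ell}.$$

With the description, $S$ and $\chi$ as advice, Lemma 4.1 lets us compute $L(\mathbf r)$ in polynomial space. Hence EXP $\subseteq$ PSPACE/poly, and Theorem 2.3 gives PSPACE = EXP. □

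### 7.3. Explicit tables

In the next result, all tables are listed in full. The numerators and denominators of their entries, and the integer $1/\varepsilon$, are written in unary.

**Corollary 7.3.** (i) The limit of the IPFP can be computed within $\varepsilon$ in polylogarithmic space in each of the following cases:

- a non-negative matrix is fitted to row and column sums that are attained by some non-negative matrix dominated by it;
- the uniform $I\times J\times2$ table is fitted to three two-way marginals that have an extension.

(ii) Unless PSPACE = EXP, this is impossible for $I\times J\times3$ tables, even with $\varepsilon=1/4$ and with marginals that have a strictly positive extension.

*Proof.* Part (i) follows from Lemma 5.2, with the rows and columns chosen as in the proof of Theorem 5.3.

For (ii), apply Theorem 6.4 to the triangle with $\ell=0$ and $b=3$, and sum out the private variables. The entries of the three resulting tables have polynomial length in binary. So the tables form a unary input of exponential length, and each symbol of this input is computable in polynomial space. By Remark 3.1, the event $\chi=1$ has probability within $1/8$ of $L(w)$ in the limit. An algorithm working in polylogarithmic space would therefore compute $L(w)$ in polynomial space. □

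## 8. FUTURE RESEARCH

We have treated a single star with star-free operands. When stars are nested, the lower bound of Lemma 4.1 on non-zero entries is no longer available. We do not know whether arbitrarily nested stars with two operands are eliminable.

Classes (c) and (f) of Theorem 7.2 show that the answer can depend on the number of values of a single variable. It would be interesting to classify all patterns in which some blocks have a bounded number of configurations.

Finally, our elimination passes through matchings and quantified formulas, and it introduces many auxiliary variables. A direct construction for two operands could give a practical way of replacing a long run of the IPFP by a short compositional expression.

## REFERENCES

[1] A. Atserias and P. G. Kolaitis: Structure and complexity of bag consistency. In: Proc. 40th ACM Symposium on Principles of Database Systems, 2021, pp. 247–259.

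[2] C. Beeri, R. Fagin, D. Maier, and M. Yannakakis: On the desirability of acyclic database schemes. J. ACM *30* (1983), 479–513.

[3] J. Brossard and C. Leuridan: Iterated proportional fitting procedure and infinite products of stochastic matrices. arXiv:1606.09126 (2016).

[4] I. Csiszár: I-divergence geometry of probability distributions and minimization problems. Ann. Probab. *3* (1975), 146–158.

[5] J. A. De Loera and S. Onn: All linear and integer programs are slim 3-way transportation programs. SIAM J. Optim. *17* (2006), 806–821.

[6] W. E. Deming and F. F. Stephan: On a least squares adjustment of a sampled frequency table when the expected marginal totals are known. Ann. Math. Statist. *11* (1940), 427–444.

[7] G. Emerson: On the complexity of the compatibility problem for succinctly encoded conditional distributions. arXiv:2608.31120 (2026).

[8] U. Feige and J. Kilian: Making games short. In: Proc. 29th ACM Symposium on Theory of Computing, 1997, pp. 506–516.

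[9] J. Feigenbaum, D. Koller, and P. Shor: A game-theoretic classification of interactive complexity classes. In: Proc. 10th IEEE Conference on Structure in Complexity Theory, 1995, pp. 227–237.

[10] S. Fenner, R. Gurjar, and T. Thierauf: Bipartite perfect matching is in quasi-NC. In: Proc. 48th ACM Symposium on Theory of Computing, 2016, pp. 754–763.

[11] L. Fortnow and C. Lund: Interactive proof systems and alternating time-space complexity. Theoret. Comput. Sci. *113* (1993), 55–73.

[12] D. S. Hochbaum and J. G. Shanthikumar: Convex separable optimization is not much harder than linear optimization. J. ACM *37* (1990), 843–862.

[13] R. Jiroušek: Foundations of compositional model theory. Int. J. General Systems *40* (2011), 623–678.

[14] R. M. Karp and R. J. Lipton: Some connections between nonuniform and uniform complexity classes. In: Proc. 12th ACM Symposium on Theory of Computing, 1980, pp. 302–309.

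[15] R. M. Karp, E. Upfal, and A. Wigderson: Constructing a perfect matching is in random NC. Combinatorica *6* (1986), 35–48.

[16] N. Linial, A. Samorodnitsky, and A. Wigderson: A deterministic strongly polynomial algorithm for matrix scaling and approximate permanents. Combinatorica *20* (2000), 545–568.

[17] F. M. Malvestuto: Equivalence of compositional expressions and independence relations in compositional models. Kybernetika *50* (2014), 322–362.

[18] F. M. Malvestuto: Compositional models, Bayesian models and recursive factorization models. Kybernetika *52* (2016), 696–723.

[19] A. Schrijver: Theory of Linear and Integer Programming. Wiley, Chichester 1986.

[20] A. Shen: IP = PSPACE: simplified proof. J. ACM *39* (1992), 878–880.

[21] V. Shoup: New algorithms for finding irreducible polynomials over finite fields. Math. Comp. *54* (1990), 435–447.

[22] M. Singh and N. K. Vishnoi: Entropy, optimization and counting. In: Proc. 46th ACM Symposium on Theory of Computing, 2014, pp. 50–59.

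[23] L. J. Stockmeyer and A. R. Meyer: Word problems requiring exponential time. In: Proc. 5th ACM Symposium on Theory of Computing, 1973, pp. 1–9.

[24] H. Veith: How to encode a logical structure by an OBDD. In: Proc. 13th IEEE Conference on Computational Complexity, 1998, pp. 122–131.
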